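\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Controlling roughness in the stochastic Kuramoto--Sivashinsky equation by point actuators: exact assignment for the Burgers nonlinearity and a floor for the KPZ nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study point actuated control of the one-dimensional periodic Kuramoto--Sivashinsky equation driven by space-time white noise, for any domain size and noise strength. For the Burgers nonlinearity, one actuator assigns exactly any positive stationary roughness, together with any finite number of compatible values of the power spectrum. The control is a static linear feedback of finitely many Fourier modes about a sufficiently high flat level, and the target is reached asymptotically from every initial condition. When the interface starts flat at that level, such a feedback can also impose any growth exponent in $(0,1/2)$, to any accuracy and over any finite number of decades. For the KPZ nonlinearity we prove that the least mean-square roughness attainable by arbitrary controls at $m$ points is positive, and is of exact order $m^{-3}$ for large $m$.
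\end{abstract}

\end{frontmatter}

\section{Introduction}

Fluctuating interfaces, such as liquid films and sputtered or deposited surfaces, are usually described by their roughness, their power spectrum and the exponents with which these scale~\cite{BS}. For a control problem the basic question is which of these statistics can be imposed with the actuators at hand. Gomes, Kalliadasis, Papageorgiou, Pavliotis and Pradas~\cite{GKPPP} raised this question for the stochastic Kuramoto--Sivashinsky (sKS) equation under linear feedback. They wrote the solution as a linear stochastic part plus a nonlinear remainder, and tuned the variance of the linear part. With three point actuators their simulations reached a limited range of targets. They expected the Burgers and Kardar--Parisi--Zhang (KPZ) nonlinearities to behave alike, and they asked whether the scaling exponents can be controlled as well. Since the linear part keeps forcing the remainder, their formula for the roughness is an approximation for the full equation.

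Here we address these questions for the full nonlinear equation with space-time white noise. With the Burgers nonlinearity, a \emph{single} point actuator attains every positive stationary roughness \emph{exactly}, however many modes are unstable. It can fix any finite part of the spectrum at the same time (Theorem~\ref{th:exact}). From a flat start, it can also keep the law of the interface close, at all times, to that of a prescribed linear growth model (Theorem~\ref{th:law}). This gives any growth exponent in $(0,1/2)$ over an arbitrarily wide finite window. The actuator does this by holding the mean of the solution at a high level, which does not itself contribute to the roughness. We show that a high level is necessary for small targets. With the KPZ nonlinearity this mechanism is absent, and no control at $m$ points can bring the mean-square roughness below a floor whose order in $m$ we determine (Theorem~\ref{th:floor}).

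Exact covariance assignment is well understood for finite-dimensional linear systems~\cite{HS,CGP}. For surface growth, earlier designs work with a linear model or use feedback to cancel the nonlinearity in the controlled modes~\cite{LC,HLC}. For the KPZ equation, Priyanka, T\"auber and Pleimling~\cite{PTP} found numerically that the remaining nonlinear terms cause systematic deviations from the target. Block, Schmittmann and Sch\"oll~\cite{BSS} obtained effective growth exponents between $0.25$ and $0.33$ in simulations, by adjusting the coefficient of the nonlinearity. There is also a rigorous theory of stabilization for the deterministic equation; see e.g.~\cite{GPP,CL,RS,BKS}. We know of no earlier theorem that assigns the stationary variance of the nonlinear sKS equation exactly by linear feedback, with any number of actuators.

Our proofs build on several known ideas. A large mean sweeps the interface past the actuator, which then behaves like a moving actuator~\cite{AKR}; using the nonlinearity to gain controllability in this way is in the spirit of Coron's return method~\cite{Coron}. We place poles by a transformation of the type used by Coron and L\"u~\cite{CL}. Global bounds come from the moving background function of~\cite{NST,CEES,Goodman}. The removal of nonresonant interactions by integration by parts in time follows~\cite{BIT,KTZ}; see~\cite{KP} for averaging in a stochastic setting. In our construction the actuator itself creates the dispersion that makes the interactions nonresonant. The resulting estimates are uniform in time, and a fixed point argument then removes the remaining error.

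Section~\ref{sec:eq} introduces the equations and states the results. Section~\ref{sec:method} establishes the ergodicity of the closed loop. Section~\ref{sec:one} constructs the feedback, Section~\ref{sec:floor} proves the limits on roughness, and Section~\ref{sec:concl} concludes.

\section{The stochastic Kuramoto--Sivashinsky equation}\label{sec:eq}

We work with real $2\pi$-periodic functions $v=\sum_kv_ke_k$, where $e_k=e^{ikx}$. We write $\ip{v}{w}=\frac1{2\pi}\int_0^{2\pi}vw\,dx$, $\|v\|_s^2=\sum_k(1+k^2)^s|v_k|^2$ and $\|v\|=\|v\|_0$. The Dirac mass is normalized by $\ip{\delta_{x_j}}{\phi}=\phi(x_j)$. Fix $\nu,\sigma>0$, and let $\mathcal L=-\nu\partial_x^4-\partial_x^2$ and $B(v)=-vv_x$. The controlled sKS equations with Burgers and KPZ nonlinearity are
\begin{align}
du&=\Big(\mathcal Lu+B(u)+\sum_{j=1}^mf_j(t)\delta_{x_j}\Big)dt+\sigma\,dW,\label{Bur}\\
dh&=\Big(\mathcal Lh+\tfrac12h_x^2+\sum_{j=1}^mf_j(t)\delta_{x_j}\Big)dt+\sigma\,dW.\label{KPZ}
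\end{align}
Here $W=\sum_kW_ke_k$ is a cylindrical Wiener process on $L^2$, so that $\EE|W_k(t)|^2=t$. Controls are \emph{admissible} if they are progressively measurable and almost surely locally square integrable in time. Initial data are deterministic, with $u(0)\in L^2$ and $h(0)\in H^1$.

From $|(vw)_k|\le\|v\|\|w\|$ and $\ip{B(y)}{y}=0$ we have
\begin{equation}\label{Bineq}
\begin{gathered}
|B(v)_k|\le\tfrac12|k|\,\|v\|^2,\qquad \|(vw)_x\|_{-2}\le C\|v\|\|w\|,\\
|\ip{B(y+\zeta)}{y}|\le C\|y\|_2\big(\|y\|\|\zeta\|+\|\zeta\|^2\big).
\end{gathered}
\end{equation}
The process $W_\nu(t)=\sigma\int_0^te^{-\nu(t-s)\partial_x^4}dW(s)$ and its first space derivative are almost surely continuous in $(x,t)$. Solutions are understood pathwise, with $u-W_\nu$ and $(h-W_\nu)_x$ in $C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^2)$. A Dirac mass and its derivative belong to $H^{-2}$. Hence existence, uniqueness and continuous dependence follow from \eqref{Bineq} by the usual Galerkin argument, as in~\cite{Ferrario}.

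\subsection{Surface roughening}

The roughness and the power spectrum are
\[
r(t)=\|u(t)-u_0(t)\|,\qquad S(k,t)=\EE|u_k(t)|^2,
\]
and likewise for $h$. Here $u_0$ is the spatial mean, so $\EE r(t)^2=2\sum_{k\ge1}S(k,t)$. The growth exponent $\beta$, roughness exponent $\alpha$ and dynamic exponent $z=\alpha/\beta$ refer to scaling laws $\EE r^2\sim t^{2\beta}$ and $S(k,t)\sim k^{-1-2\alpha}F(k^zt)$~\cite{BS}.

Let $\gamma=(\gamma_k)_{k\ge1}$ be positive rates with $\sum_k\gamma_k^{-1}<\infty$. For $0\le t\le\infty$, let $\mathcal N^\gamma_t$ be the law of the real field with zero spatial mean whose coefficients with $k\ge1$ are independent, centered, circular complex Gaussians of variance
\begin{equation}\label{Sgamma}
S^\gamma(k,t)=\frac{\sigma^2}{2\gamma_k}\big(1-e^{-2\gamma_kt}\big).
\end{equation}
This is the law at time $t$ of an initially flat interface whose $k$th mode relaxes linearly at rate $\gamma_k$. We compare laws on $L^2$ in the Wasserstein distance $\mathcal W_2$, the infimum of $(\EE\|X-Y\|^2)^{1/2}$ over couplings.

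\subsection{Main results}

By a \emph{one-point feedback} we mean the choice $m=1$, $x_1=0$ and
\begin{equation}\label{fb}
f_1=K(u-c),\qquad Kv=\sum_{|k|\le N}g_kv_k,\qquad g_{-k}=\overline{g_k},\quad g_0<0,
\end{equation}
in Eq.~\eqref{Bur}, with a constant level $c\in\RR$ and constant gains $g_k$.

\begin{theorem}[Exact assignment]\label{th:exact}
Let $\nu,\sigma>0$ and $l\ge0$, and let
\begin{equation}\label{compat}
S_1,\dots,S_l>0,\qquad r_d^2>2(S_1+\dots+S_l).
\end{equation}
There is a one-point feedback for which Eq.~\eqref{Bur} has a unique invariant probability measure and, for every $u(0)\in L^2$,
\[
\lim_{t\to\infty}\EE r(t)^2=r_d^2,\qquad \lim_{t\to\infty}S(k,t)=S_k\quad(1\le k\le l).
\]
Conversely, for every one-point feedback these limits exist and satisfy \eqref{compat}.
\end{theorem}

\begin{theorem}[Prescribed roughening]\label{th:law}
Let $\nu,\sigma,\eps>0$, and let $\gamma_k>0$ satisfy $\sum_k\gamma_k^{-1}<\infty$. There is a one-point feedback for which the solution of Eq.~\eqref{Bur} with $u(0)\equiv c$ satisfies
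\[
\sup_{t\ge0}\ \mathcal W_2\big(\mathrm{Law}(u(t)-c),\,\mathcal N_t^\gamma\big)\le\eps .
\]
For every other initial condition the same bound holds in the limit $t\to\infty$.
\end{theorem}

\begin{corollary}[Scaling exponents]\label{cor:exp}
Let $0<\beta<\frac12$, and put $z=1/(1-2\beta)$, $\alpha=\beta z$ and $A_z=2^{2\beta}\,\Gamma(1/z)/(z-1)$. For every $\eps>0$ there is $t_1>0$ with the following property. For any $t_0\in(0,t_1)$ and any $l\ge1$ there is a one-point feedback such that, if $u(0)\equiv c$, the relations
\begin{align*}
\EE r(t)^2&\approx A_z\sigma^2t^{2\beta}&&(t_0\le t\le t_1),\\
S(k,t)&\approx\tfrac12\sigma^2k^{-1-2\alpha}\big(1-e^{-2k^zt}\big)&&(t\ge t_0,\ 1\le k\le l)
\end{align*}
hold with relative error at most $\eps$.
\end{corollary}

For Eq.~\eqref{KPZ}, let $R_m$ be the infimum of $\liminf_{T\to\infty}T^{-1}\int_0^T\EE r(t)^2dt$ over all positions of $m$ actuators, all initial data and all admissible controls.

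\begin{theorem}[Roughness floors]\label{th:floor}
Let $\nu,\sigma>0$.
\begin{itemize}
\item[(a)] For the KPZ nonlinearity, $R_m>0$ for every $m$. There are an absolute constant $C_*$ and an integer $m_0(\nu,\sigma)$ such that
\[
\frac1{C_*}\frac{\sigma^2}{\nu m^3}\le R_m\le C_*\frac{\sigma^2}{\nu m^3}\qquad(m\ge m_0).
\]
\item[(b)] For the Burgers nonlinearity, let $c\ge0$. Any admissible control at $m$ points for which $\EE u_0(t)^2\le c^2$ at all large times satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^T\EE r(t)^2dt\ge\frac1{C(\nu,\sigma)\,(m^3+c)}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{th:exact} is false for the equation linearized at $u=0$. There an actuator at $x=0$ does not affect the modes $\sin kx$, so for $\nu\le1$ the mean-square roughness diverges under every control.
\end{remark}

\section{Linear feedback control methodology}\label{sec:method}

Under the feedback \eqref{fb}, the deviation $v=u-c$ solves
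\begin{equation}\label{closed}
dv=\big(Av+B(v)\big)dt+\sigma\,dW,\qquad A=\mathcal L-c\,\partial_x+\delta_0K .
\end{equation}
The operator $\delta_0K$ is bounded from $L^2$ to $H^{-2}$. The solution theory above therefore applies, and $v(t)$ depends continuously on $(v(0),g)$ for almost every noise path.

In this section we prove that Eq.~\eqref{closed} is always ergodic, with moment bounds that do not depend on $c$. We write $[X]_p=(\EE|X|^p)^{1/p}$, using the $L^2$ norm in place of $|X|$ when $X$ is a field. The following form of Gronwall's inequality will be used three times.

\begin{lemma}\label{lem:gron}
Let $\zeta(t)=\sigma\int_0^tG(t-s)\,dW(s)$, where the $G(t)$ are operators on $L^2$, and put
\[
\theta_1=\sigma\int_0^\infty\|G(t)\|_{\rm op}\,dt,\qquad\theta_2^2=\sigma^2\int_0^\infty\|G(t)\|_{\rm HS}^2\,dt .
\]
Let $\kappa,C>0$ and $p\ge1$ satisfy $8pC\theta_1^2\le1$ and $4C\theta_2^2\le\kappa$. Suppose that $X\ge0$ is absolutely continuous, $X(0)$ is deterministic, and $X'\le(-\kappa+C\|\zeta\|^2)X+F$ for a process $F\ge0$. Then
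\[
[X(t)]_p\le e^{-\kappa t/2}X(0)+\frac2\kappa\sup_{s\ge0}\,[F(s)]_{2p}.
\]
\end{lemma}

\begin{proof}
The restriction of $\zeta$ to $[s,t]$ is a centered Gaussian element of $L^2(s,t;L^2)$. Its covariance $Q$ has trace at most $\theta_2^2(t-s)$, and norm at most $\theta_1^2$ by Young's convolution inequality. If $\eta\theta_1^2\le\frac14$, then
\[
\EE\, e^{\eta\int_s^t\|\zeta\|^2}=\det(I-2\eta Q)^{-1/2}\le e^{2\eta\operatorname{tr}Q}.
\]
Taking $\eta=2pC$ gives $\big[e^{C\int_s^t\|\zeta\|^2}\big]_{2p}\le e^{\kappa(t-s)/2}$. Now integrate the differential inequality and apply the Minkowski and H\"older inequalities.
\end{proof}

\begin{proposition}\label{prop:bound}
Fix $N$, $p\ge1$ and a compact set of gains satisfying \eqref{fb}. There are $C,\kappa>0$ such that, for all these gains and all $c\in\RR$,
\[
\EE\|v(t)\|^{2p}\le C\big(1+e^{-\kappa t}\|v(0)\|^{2p}\big).
\]
If $v(0)=0$, then also $T^{-1}\int_0^T\EE\|v\|_1^2\,dt\le C$ for $T\ge1$.
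\end{proposition}

\begin{proof}
For $a\ge1$ let $d\zeta=-(\nu\partial_x^4+c\partial_x+a)\zeta\,dt+\sigma dW$, with $\zeta(0)=0$. No constant below depends on $c$, and only $C_a$ depends on $a$. The difference $y=v-\zeta$ satisfies
\[
y_t=\mathcal Ly-cy_x+B(y)+R,\qquad R=\delta_0Kv+a\zeta-\zeta_{xx}-\big(y\zeta+\tfrac12\zeta^2\big)_x ,
\]
and by \eqref{Bineq},
\begin{equation}\label{Rb}
\|R\|_{-2}^2\le C_1\|y\|^2(1+\|\zeta\|^2)+C_a(1+\|\zeta\|^4).
\end{equation}
Write $y=y_0+\tilde y$. The mean obeys $y_0'=g_0y_0+K\tilde y+K\zeta+a\zeta_0$, so
\begin{equation}\label{meanb}
\tfrac12(y_0^2)'\le-\tfrac12|g_0|y_0^2+C_2\|\tilde y\|^2+C_a\|\zeta\|^2 .
\end{equation}

Given $M\ge1$, take a smooth $\varrho\ge0$ with $\ip{\varrho}{1}=1$, supported in an interval of length at most $(\nu/32M)^{1/2}$. Let $\varphi$ be the periodic function of zero mean with $\varphi'=4M(1-\varrho)$. Put $\psi=\varphi(\cdot-b)$ and $\varrho_b=\varrho(\cdot-b)$, where $b(t)$ solves the Lipschitz equation
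\[
b'=c+y_0+\tfrac12\ip{\tilde y}{\varrho_b},\qquad b(0)=0 .
\]
Integration by parts gives
\begin{align*}
\tfrac12\big(\|\tilde y-\psi\|^2\big)'
&=\ip{\tilde y-\psi}{\mathcal L\tilde y+R}+(b'-c-y_0)\ip{\tilde y}{\psi_x}-\tfrac12\ip{\psi_x}{\tilde y^2}\\
&=\ip{\tilde y-\psi}{\mathcal L\tilde y+R}-2M\|\tilde y\|^2+2M\big(\ip{\varrho_b}{\tilde y^2}-\ip{\varrho_b}{\tilde y}^2\big).
\end{align*}
The last bracket is the variance of $\tilde y$ under $\varrho_b$. Since $\|\tilde y_x\|_{L^\infty}\le2\|\tilde y_{xx}\|$, the last term is at most $\frac\nu4\|\tilde y_{xx}\|^2$. Young's inequality then yields
\begin{equation}\label{flucb}
\tfrac12\big(\|\tilde y-\psi\|^2\big)'\le-\tfrac\nu4\|\tilde y_{xx}\|^2-(2M-C_0)\|\tilde y\|^2+C_0\|R\|_{-2}^2+C_M,
\end{equation}
where $C_0$ depends only on $\nu$.

Choose $\Lambda$ with $\frac12\Lambda|g_0|\ge C_0C_1+1$ for all the gains, and then $M$ with $2M\ge C_0+C_0C_1+\Lambda C_2+1$. The quantity $X=1+\|\tilde y-\psi\|^2+\Lambda y_0^2$ is comparable to $1+\|y\|^2$. By \eqref{Rb}--\eqref{flucb},
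\begin{equation}\label{Xb}
X'+\kappa\|y\|_2^2\le(-\kappa+C\|\zeta\|^2)X+C_a(1+\|\zeta\|^4).
\end{equation}
For this $\zeta$ we have $\theta_1=\sigma/a$ and $\theta_2^2=\frac{\sigma^2}2\sum_k(a+\nu k^4)^{-1}$. Both tend to zero as $a\to\infty$, so Lemma~\ref{lem:gron} proves the first claim. For the second, integrate \eqref{Xb}, take expectations, and use $\sup_t\EE\|\zeta\|_1^2<\infty$.
\end{proof}

\begin{proposition}\label{prop:erg}
Eq.~\eqref{closed} has a unique invariant probability measure $\pi_g$, and $\mathrm{Law}(v(t))\to\pi_g$ in $\mathcal W_2$ for every $v(0)\in L^2$. Moreover $\int|v_k|^2d\pi_g>0$ for every $k$. For fixed $N$ and $c$, the map $g\mapsto\int\Phi\,d\pi_g$ is continuous whenever $\Phi$ is continuous on $L^2$ with at most quadratic growth.
\end{proposition}

\begin{proof}
The solutions define a Feller semigroup, and $H^1$ embeds compactly in $L^2$. Proposition~\ref{prop:bound} and the Krylov--Bogoliubov argument give an invariant measure $\pi_g$. The integral $\int(\|v\|_1^2+\|v\|^4)\,d\pi_g$ is bounded on compact sets of gains.

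Next we show that the laws of $v(1)$ for different initial data are equivalent. Consider first Eq.~\eqref{closed} without $B$. Since
\[
e^{A}v(0)=\int_0^1e^{(1-s)A}\,e^{sA}v(0)\,ds,
\]
a change of initial condition has the same effect at time $1$ as a Cameron--Martin shift of $W$. So the laws at time $1$ are equivalent Gaussians, with injective covariance $\sigma^2\int_0^1e^{sA}e^{sA^*}ds$.

For both the linear and the nonlinear equation, $\int_0^1\|B(v)\|^2dt<\infty$ almost surely. This is because $\|B(v)\|^2\le C\|v\|_1^4$, while $y=v-W_\nu$ satisfies $\|y\|_1^4\le\|y\|^2\|y\|_2^2$. Stop each solution when this integral reaches an integer $n$. By Girsanov's theorem and pathwise uniqueness, the two stopped laws are equivalent. Letting $n\to\infty$ shows that the two laws on $C([0,1];L^2)$ are equivalent.

Doob's theorem~\cite[Theorem 4.2.1]{DZ} says the following for a stochastically continuous Markov semigroup with an invariant measure $\pi$. If all transition probabilities at some time $t_0$ are equivalent, then $\pi$ is unique, the transition probabilities converge to $\pi$ on every Borel set, and they are equivalent to $\pi$ for $t>t_0$. Applying it here, and using the fourth moment bound, we obtain convergence in $\mathcal W_2$. The measure $\pi_g$ is equivalent to a nondegenerate Gaussian, so $\int|v_k|^2d\pi_g>0$.

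Finally let $g^n\to g$. The measures $\pi_{g^n}$ are tight. By joint continuity of the solution in $(v(0),g)$, every weak limit point is invariant for the gains $g$, and so equals $\pi_g$. The uniform fourth moment bound extends the convergence to functions of quadratic growth.
\end{proof}

\section{One point actuator with the Burgers nonlinearity}\label{sec:one}

\subsection{Derivation of the controlled equation}

Fix an integer $n$ with $\nu n^2\ge2$ and a compact set $\mathcal C\subset(0,\infty)^n$. Extend each $(\gamma_1,\dots,\gamma_n)\in\mathcal C$ by
\begin{equation}\label{tail}
\gamma_k=\nu k^4-k^2\qquad(k>n).
\end{equation}
All estimates in this subsection and the next are uniform over $\mathcal C$. The design has three parameters, which will be chosen in the following order: a cutoff $N\ge n$, a dispersion strength $\Omega\ge1$, and the level $c>\Omega N^3$.

The eigenvalues of $\mathcal L-c\partial_x$ are $\lambda_k=k^2-\nu k^4-ick$. Let $\omega_k=k^3$ for $|k|\le N$ and $\omega_k=0$ otherwise. We move the eigenvalues to
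\begin{equation}\label{mu}
\mu_0=-\Omega,\qquad\mu_k=-\gamma_{|k|}+i\Omega\omega_k-ick\quad(k\ne0).
\end{equation}
The displacements $d_k=\mu_k-\lambda_k$ do not depend on $c$, and they vanish for $|k|>N$. There is $\kappa>0$, independent of $N$, $\Omega$ and $c$, with
\begin{equation}\label{coerc}
-\operatorname{Re}\mu_k\ge\kappa(1+k^2)^2\qquad(k\in\ZZ).
\end{equation}
Define $D$ by $De_k=\mu_ke_k$. The gains are given by the classical single-input pole placement formula
\begin{equation}\label{gains}
g_k=d_k\prod_{|j|\le N,\ j\ne k}\Big(1-\frac{d_j}{\lambda_k-\lambda_j}\Big),\qquad|k|\le N .
\end{equation}
They depend continuously on $\gamma$ and satisfy $g_{-k}=\overline{g_k}$. As $c\to\infty$ we have $g_k\to d_k$, and in particular $g_0\to-\Omega$.

\begin{lemma}\label{lem:diag}
Fix $N$ and $\Omega$. For large $c$ there is a real operator $P$, invertible on $H^s$ for $|s|\le2$, such that $AP=PD$ and
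\[
\eps_c:=\|P-I\|_{H^{-2}\to H^2}+\|P^{-1}-I\|_{H^{-2}\to H^2}\to0\qquad(c\to\infty).
\]
\end{lemma}

\begin{proof}
Set
\[
Pe_j=\phi_j:=e_j+\sum_{k\ne j}\frac{d_j}{\mu_j-\lambda_k}\,e_k,
\]
so that $\phi_j=e_j$ for $|j|>N$ and $\phi_{-j}=\overline{\phi_j}$. Comparing residues in the variable $s$, we see that \eqref{gains} is equivalent to
\[
1-\sum_{|k|\le N}\frac{g_k}{s-\lambda_k}=\prod_{|k|\le N}\frac{s-\mu_k}{s-\lambda_k}.
\]
If $d_j\ne0$, evaluation at $s=\mu_j$ gives $K\phi_j=d_j$. If $d_j=0$, both sides of this last identity are zero. All Fourier coefficients of $\delta_0$ equal $1$. Hence $(A\phi_j)_k=\lambda_k(\phi_j)_k+d_j=\mu_j(\phi_j)_k$ for every $k$, that is, $AP=PD$.

For $|j|\le N$ and $k\ne j$ we have $|\mu_j-\lambda_k|\ge\max\{c-\Omega N^3,\frac\nu2k^4-C\}$, with $C$ independent of $c$. By dominated convergence, $\|\phi_j-e_j\|_2\to0$. This proves the claim for $P-I$, and the Neumann series proves it for $P^{-1}-I$.
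\end{proof}

In the variable $w=P^{-1}v$ the controlled equation becomes
\begin{equation}\label{weq}
dw=\big(Dw+B(w)+\rho\big)dt+\sigma P^{-1}dW,\qquad\rho=P^{-1}B(v)-B(w).
\end{equation}
When $\eps_c\le1$, \eqref{Bineq} gives $\|\rho\|_{-2}\le C\eps_c\|v\|^2$. For fixed $N,\Omega$ and large $c$, the gains lie in a compact set on which $g_0<0$. So if $v(0)=0$, Proposition~\ref{prop:bound} implies
\begin{equation}\label{rhosmall}
\eps_c':=\eps_c+\sup_{t\ge0}\big[\|\rho(t)\|_{-2}\big]_{12}\to0\qquad(c\to\infty).
\end{equation}

\subsection{Proof that the nonlinear interactions average out}

\begin{proposition}\label{prop:avg}
For every $\eps>0$ there are $N,\Omega,c$ such that, for all $\gamma\in\mathcal C$, the gains \eqref{gains} define a one-point feedback, and the solution of Eq.~\eqref{closed} with $v(0)=0$ satisfies
\[
\sup_{t\ge0}\mathcal W_2\big(\mathrm{Law}(v(t)),\mathcal N_t^\gamma\big)\le\eps,\qquad\mathcal W_2(\pi_g,\mathcal N_\infty^\gamma)\le\eps .
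\]
\end{proposition}

\begin{proof}
We always take $c$ so large, depending on $N$ and $\Omega$, that $g_0<0$ and $\eps_c'\le1$. In particular $\|P^{-1}\|_{\rm op}\le2$. In this proof the constants $C$ do not depend on $N$, $\Omega$, $c$ or $t$.

\emph{Step 1: moments independent of the design parameters.} Let
\[
\zeta=\sigma\int_0^te^{(t-s)(D-a)}P^{-1}dW,\qquad y=w-\zeta .
\]
Then $y_t=Dy+B(y+\zeta)+a\zeta+\rho$. By \eqref{Bineq} and \eqref{coerc},
\[
(\|y\|^2)'\le(-\kappa+C\|\zeta\|^2)\|y\|^2+C\big(\|\zeta\|^4+a^2\|\zeta\|^2+\|\rho\|_{-2}^2\big),
\]
with $C$ independent of $a$. Here $\theta_1\le2\sigma/a$ and $\theta_2^2\le2\sigma^2\sum_k(a+\kappa(1+k^2)^2)^{-1}$. We may therefore fix $a$, independently of $N,\Omega,c$, so that Lemma~\ref{lem:gron} applies with $p=3$. This gives
\begin{equation}\label{six}
\sup_{t\ge0}\EE\|w(t)\|^6\le C .
\end{equation}

\emph{Step 2: comparison with a Gaussian process.} Let $\Theta=\sigma\int_0^te^{(t-s)D}dW$. For $k\ge1$ the complex Brownian motions $W_k$ are independent and rotation invariant. Hence $\Theta(t)-\Theta_0(t)$ has law $\mathcal N_t^\gamma$. Also $\EE\Theta_0^2\le\sigma^2/(2\Omega)$. By Duhamel's formula,
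\[
w-\Theta=\mathcal I+\int_0^te^{(t-s)D}\rho\,ds+\sigma\int_0^te^{(t-s)D}(P^{-1}-I)\,dW,
\]
where $\mathcal I=\int_0^te^{(t-s)D}B(w)\,ds$. From \eqref{coerc},
\[
\|e^{tD}\|_{H^{-2}\to L^2}\le Ct^{-1/2}e^{-\kappa t/2},\qquad\int_0^\infty\|e^{tD}\|^2_{\rm HS}\,dt\le C.
\]
Since also $\|v-w\|\le\eps_c\|w\|$, we obtain
\begin{equation}\label{Wb}
\mathcal W_2\big(\mathrm{Law}(v(t)),\mathcal N_t^\gamma\big)\le[\mathcal I(t)]_2+C\Omega^{-1/2}+C\eps_c' .
\end{equation}
By \eqref{Bineq}, \eqref{coerc} and \eqref{six}, $[\mathcal I_k]_2\le C|k|(1+k^2)^{-2}$. Thus $\mathcal I_0=0$ and
\begin{equation}\label{high}
\sum_{|k|>N}[\mathcal I_k]_2^2\le CN^{-5}.
\end{equation}

\emph{Step 3: the controlled modes have no resonances.} Let $1\le|k|\le N$. Then
\[
\mathcal I_k=-\frac{ik}2\sum_{p+q=k}J_{pq},\qquad J_{pq}=\int_0^te^{\mu_k(t-s)}w_pw_q\,ds .
\]
Put $\Delta_{pq}=\mu_p+\mu_q-\mu_k$. If $pq=0$, then $\Delta_{pq}=-\Omega$. If $pq\ne0$, then $\operatorname{Im}\Delta_{pq}=\Omega(\omega_p+\omega_q-\omega_k)$. Up to exchanging $p$ and $q$,
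\[
\omega_p+\omega_q-\omega_k=\begin{cases}-3pqk,&|p|,|q|\le N,\\ p^3-k^3,&|p|\le N<|q|,\\-k^3,&|p|,|q|>N.\end{cases}
\]
Each of these is a nonzero integer. Using \eqref{coerc} for the real part, we have in all cases
\begin{equation}\label{nonres}
|\Delta_{pq}|\ge\max\big\{\Omega,\ \kappa(1+p^2)^2-\gamma_{|k|}\big\}.
\end{equation}

Write \eqref{weq} as $dw_p=(\mu_pw_p+F_p)dt+dM_p$. Then $|F_p|\le(1+p^2)(\|w\|^2+\|\rho\|_{-2})$, and the martingales $M_p$ have covariation rates bounded by $4\sigma^2$. It\^o's formula for $s\mapsto e^{\mu_k(t-s)}w_pw_q$ gives
\begin{multline*}
\Delta_{pq}J_{pq}=w_p(t)w_q(t)-\int_0^te^{\mu_k(t-s)}(w_pF_q+w_qF_p)\,ds\\
-\int_0^te^{\mu_k(t-s)}\big(w_p\,dM_q+w_q\,dM_p+dM_p\,dM_q\big).
\end{multline*}
We have $|e^{\mu_k(t-s)}|\le e^{-\kappa(t-s)}$. So \eqref{six}, the bound $\eps_c'\le1$ and the It\^o isometry give $[\Delta_{pq}J_{pq}]_2\le C(1+p^2+q^2)$. With \eqref{nonres},
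\begin{equation}\label{low}
[\mathcal I_k]_2\le C|k|\sum_{p\in\ZZ}\frac{1+p^2+(k-p)^2}{\max\{\Omega,\ \kappa(1+p^2)^2-\gamma_{|k|}\}} .
\end{equation}
For each $k$ the right-hand side tends to zero as $\Omega\to\infty$, by dominated convergence.

Now choose $N$ by \eqref{high}, then $\Omega$ by \eqref{low} and \eqref{Wb}, and then $c$ by \eqref{rhosmall}, so that the right-hand side of \eqref{Wb} is at most $\eps$. The bound for $\pi_g$ follows on letting $t\to\infty$ and using Proposition~\ref{prop:erg}.
\end{proof}

\subsection{Controlling the roughening process}

We use the following fact: for any orthogonal projection $\Pi$ on $L^2$, the functional $\pi\mapsto(\int\|\Pi v\|^2d\pi)^{1/2}$ is $1$-Lipschitz with respect to $\mathcal W_2$.

\begin{proof}[Proof of Theorem~\ref{th:law}]
Replace the rates $\gamma_k$ with $k>n$ by \eqref{tail}. Coupling mode by mode shows that this moves $\mathcal N^\gamma_t$ by a squared distance of at most
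\[
\sigma^2\sum_{k>n}\Big(\frac1{\gamma_k}+\frac1{\nu k^4-k^2}\Big),
\]
for every $t$. This is less than $\eps^2/4$ for large $n$. Apply Proposition~\ref{prop:avg} with $\eps/2$ and $\mathcal C=\{(\gamma_1,\dots,\gamma_n)\}$. The claim for other initial data follows from Proposition~\ref{prop:erg}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Take $\gamma_k=k^z$ and note that $z=1+2\alpha>1$. Then \eqref{Sgamma} is the stated spectrum. The function $(1-e^{-x^z})x^{-z}$ is decreasing and integrable on $(0,\infty)$, with integral $\Gamma(1/z)/(z-1)$. Comparison of sum and integral gives
\[
2\sum_{k\ge1}S^\gamma(k,t)=\sigma^2\sum_{k\ge1}\frac{1-e^{-2k^zt}}{k^z}=(1+o(1))\,A_z\sigma^2t^{2\beta}\qquad(t\to0).
\]
Choose $t_1$ so that the relative error is at most $\eps/2$ on $(0,t_1]$. The target quantities are bounded above and away from zero in the stated ranges. Theorem~\ref{th:law} with a small enough tolerance completes the proof.
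\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Let $s^*=(S_1,\dots,S_l,\ r_d^2-2\sum_{k\le l}S_k)\in(0,\infty)^{l+1}$. Choose $n>l$ with $\nu n^2\ge2$ and
\[
\tau:=\sigma^2\sum_{k>n}(\nu k^4-k^2)^{-1}<s^*_{l+1}.
\]
Let $\mathcal B\subset\RR^{l+1}$ be a closed ball with center $s^*$ and radius $\eta>0$, on which all coordinates are positive and $s_{l+1}>\tau$. For $s\in\mathcal B$ set
\[
\gamma_k(s)=\frac{\sigma^2}{2s_k}\quad(k\le l),\qquad\gamma_k(s)=\frac{\sigma^2(n-l)}{s_{l+1}-\tau}\quad(l<k\le n),
\]
and extend by \eqref{tail}. For a law $\pi$ on $L^2$ define
\[
\mathcal S(\pi)=\int\Big(|v_1|^2,\dots,|v_l|^2,\sum_{|k|>l}|v_k|^2\Big)d\pi .
\]
By construction, $\mathcal S(\mathcal N_\infty^{\gamma(s)})=s$. Apply Proposition~\ref{prop:avg} with $\mathcal C=\gamma(\mathcal B)$. It gives a single choice of $N,\Omega,c$ for which the gains $g(s)$ in \eqref{gains} satisfy
\[
|\mathcal S(\pi_{g(s)})-s|\le\eta\qquad(s\in\mathcal B).
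\]
Hence $s\mapsto s^*+s-\mathcal S(\pi_{g(s)})$ maps $\mathcal B$ into itself. This map is continuous by Proposition~\ref{prop:erg}, so by Brouwer's theorem it has a fixed point. At that point $\mathcal S(\pi_{g(s)})=s^*$, which is the required spectrum and roughness. Uniqueness of the invariant measure, convergence from every initial condition, and the converse statement all follow from Proposition~\ref{prop:erg}.
\end{proof}

\section{Limits of point actuated controls}\label{sec:floor}

We now prove Theorem~\ref{th:floor}. Divide the circle into $2m$ intervals of length $\ell=\pi/m$. At least $m$ of them have no actuator in their interior. Take one of these, with left endpoint $x_*$, and any time $t_*\ge0$. Put
\[
x=x_*+\ell X,\qquad t=t_*+\frac{\ell^4}{\nu}\,T,\qquad a_\ell^2=\frac{2\pi\sigma^2\ell^3}\nu .
\]

\subsection{The lower bound for the KPZ nonlinearity}

Whatever the controls are, $\Psi=h/a_\ell$ satisfies, on the open unit square,
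\begin{equation}\label{local}
\Psi_T=-\Psi_{XXXX}-\eta_1\Psi_{XX}+\tfrac12\eta_2\Psi_X^2+\Xi,\qquad\eta_1=\frac{\ell^2}\nu,\quad\eta_2=\frac{a_\ell\ell^2}\nu,
\end{equation}
where $\Xi$ is a standard space-time white noise. Let $\bar\Psi(T)=\int_0^1\Psi\,dX$ and $\mathcal V=\iint(\Psi-\bar\Psi)^2dX\,dT$. The controls may be arbitrarily large, so we must rule out that $\Psi_X^2$ cancels the noise while $\mathcal V$ stays small. We do this with an interior estimate.

\begin{lemma}\label{lem:local}
There are absolute constants $\eta_*,s_*>0$ such that $\EE\mathcal V\ge s_*$ whenever $\eta_1\le1$ and $\eta_2\le\eta_*$.
\end{lemma}

\begin{proof}
Assume $\eta_2\le1$. Let $Z$ solve $Z_T=-Z_{XXXX}+\Xi$ on the unit square, with periodic boundary conditions and $Z(0)=0$. Both $Z$ and $Z_X$ are almost surely continuous on the closed square. So there is an absolute constant $M$ for which the event $\mathcal E=\{\sup(|Z|+|Z_X|)\le M\}$ has probability at least $0.9$. We argue pathwise on $\mathcal E\cap\{\mathcal V\le1\}$. All constants are absolute.

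Put $Y=\Psi-Z$ and $U=Y_X$, so that
\begin{equation}\label{Ueq}
U_T=-U_{XXXX}-\eta_1(U+Z_X)_{XX}+\tfrac12\eta_2\big((U+Z_X)^2\big)_X .
\end{equation}
For $\frac14\le b\le\frac38$ let $I_b=[\frac12-b,\frac12+b]$ and
\[
E(b)=1+\sup_{T\in I_b}\|U\|^2_{L^2(I_b)}+\int_{I_b}\|U\|^2_{H^2(I_b)}\,dT .
\]
The difference between $Z$ and the rescaled $W_\nu$ solves the homogeneous linear equation, so it is smooth in the open square. Hence $E(\frac38)<\infty$.

Let $b<b'$. Take a smooth cutoff $0\le\chi\le1$, supported inside $I_{b'}^2$ and equal to $1$ on $I_b^2$, whose first and second derivatives are bounded by $C(b'-b)^{-2}$. Test \eqref{Ueq} with $\chi U$, and use $\int U^2(\chi U)_X\,dX=\frac23\int\chi_XU^3dX$ for the cubic term. With $n_j(T)=\|U\|_{H^j(I_{b'})}$ this gives
\begin{equation}\label{cacc}
E(b)\le\frac C{(b'-b)^2}\Big(1+\int_{I_{b'}}\big(n_2(1+n_1)+\|U\|^3_{L^3(I_{b'})}\big)\,dT\Big).
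\end{equation}
Let $s(T)$ be the distance of $Y(T)$ from the constants in $L^2(0,1)$. Then $\int_0^1s^2dT\le(1+M)^2$. Interpolation, applied to $Y$ minus its mean over $I_{b'}$, gives
\[
n_0\le Cs^{2/3}n_2^{1/3},\qquad n_1\le Cs^{1/3}n_2^{2/3}.
\]
Since $\|U\|_{L^\infty(I_{b'})}\le Cn_0^{3/4}n_2^{1/4}$, we also have
\[
\|U\|_{L^3(I_{b'})}^3\le Cn_0^{11/4}n_2^{1/4}\le Cn_0\,s^{7/6}n_2^{5/6}.
\]
By H\"older's inequality, the time integrals of $n_2$, $n_1n_2$ and $\|U\|_{L^3}^3$ are at most $CE(b')^{1/2}$, $CE(b')^{5/6}$ and $CE(b')^{1/2+5/12}$, respectively. So \eqref{cacc} becomes
\[
E(b)\le C(b'-b)^{-2}E(b')^{11/12}.
\]
Iterate along $b_j=\frac38-2^{-j-3}$. Because $E(\frac38)$ is finite,
\[
E(\tfrac14)\le\prod_{j\ge0}(C4^j)^{(11/12)^j}\le C .
\]
In particular $\iint_{I_{1/4}^2}\Psi_X^2\le C$.

Fix a smooth $\Phi$ supported in $I_{1/4}^2$, with $\iint\Phi^2=1$ and $\int\Phi\,dX=0$ for every $T$. Testing \eqref{local} with $\Phi$ gives
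\begin{equation}\label{test}
\Xi(\Phi)=\iint(\Psi-\bar\Psi)(-\Phi_T+\Phi_{XXXX}+\eta_1\Phi_{XX})-\frac{\eta_2}2\iint\Psi_X^2\Phi .
\end{equation}
Thus $|\Xi(\Phi)|\le C_3(\mathcal V^{1/2}+\eta_2)$ on $\mathcal E\cap\{\mathcal V\le1\}$, for an absolute $C_3\ge1$. The variable $\Xi(\Phi)$ is standard normal, so $|\Xi(\Phi)|\ge\frac12$ with probability greater than $0.6$. Take $\eta_*=1/(4C_3)$. If $\eta_2\le\eta_*$, then $\mathcal V\ge\eta_*^2$ on $\mathcal E\cap\{|\Xi(\Phi)|\ge\frac12\}$, an event of probability at least $\frac12$.
\end{proof}

The hypotheses of Lemma~\ref{lem:local} hold for $m\ge m_0(\nu,\sigma)$. On each interval, the $L^2$ distance of $h$ from its global mean is at least its distance from its local mean. Summing over $m$ intervals without actuators, we find for every $t_*\ge0$
\begin{equation}\label{window}
\frac\nu{\ell^4}\int_{t_*}^{t_*+\ell^4/\nu}\EE r(t)^2dt\ge\frac{m\ell}{2\pi}\,a_\ell^2s_*=\frac{\pi^4s_*\sigma^2}{\nu m^3}.
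\end{equation}
This is the lower bound in Theorem~\ref{th:floor}(a). Since $R_m$ is nonincreasing in $m$, it is positive for every $m$.

\subsection{A control that attains the order of the floor}

Take $x_j=2\pi j/m$ and write $|\phi|_m^2=m^{-1}\sum_j\phi(x_j)^2$. The fundamental theorem of calculus on each cell gives the first inequality below. The second follows from it and $\|\phi_x\|^2\le\|\phi\|\|\phi_{xx}\|$:
\begin{equation}\label{sample}
\|\phi\|^2\le C\big(|\phi|_m^2+m^{-2}\|\phi_x\|^2\big),\qquad\|\phi\|^2\le C\big(|\phi|_m^2+m^{-4}\|\phi_{xx}\|^2\big).
\end{equation}
In this subsection $C$ and $\kappa$ are absolute, $m\ge m_0(\nu,\sigma)$ is large, and the constants in $O(\cdot)$ may depend on $\nu$ and $\sigma$.

We use the splitting of~\cite{GKPPP}, with a different feedback on each part. Let $w(0)=y(0)=0$ and
\begin{align*}
dw&=\Big(\mathcal Lw-\nu m^3\sum_jw(x_j)\delta_{x_j}\Big)dt+\sigma\,dW=:-\mathcal Aw\,dt+\sigma\,dW,\\
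y_t&=\mathcal Ly+\nu m\sum_jy_{xx}(x_j)\delta_{x_j}+\tfrac12(y_x+w_x)^2 .
\end{align*}
Then $h=w+y$ solves Eq.~\eqref{KPZ} with $f_j=-\nu m^3w(x_j)+\nu m\,y_{xx}(x_j)$.

The operator $\mathcal A$ is self-adjoint, and by \eqref{sample},
\[
\ip{\mathcal A\phi}{\phi}=\nu\|\phi_{xx}\|^2-\|\phi_x\|^2+\nu m^4|\phi|_m^2\ge\kappa\nu\big(\|\phi_{xx}\|^2+m^4\|\phi\|^2\big).
\]
The covariance of $w(t)$ is thus at most $\frac{\sigma^2}2\mathcal A^{-1}\le\frac{\sigma^2}{2\kappa\nu}(\partial_x^4+m^4)^{-1}$. Taking traces gives
\[
\EE\|w(t)\|^2\le\frac{C\sigma^2}{\nu m^3}.
\]
The process $\zeta=w_x$ has the form in Lemma~\ref{lem:gron}, with $G(t)=\partial_xe^{-t\mathcal A}$. The same comparison gives $\theta_2^2\le C\sigma^2\nu^{-1}\sum_kk^2/(k^4+m^4)=O(m^{-1})$. Moreover $\|\phi_x\|^2\le C(\nu m^2)^{-1}\ip{\mathcal A\phi}{\phi}$. So $\|G(t)\|_{\rm op}\le C(\nu m^2t)^{-1/2}e^{-\kappa\nu m^4t/2}$, and $\theta_1=O(m^{-3})$.

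The slope $V=y_x$ has zero mean and satisfies
\[
\tfrac12(\|V\|^2)'=-\nu\|V_{xx}\|^2+\|V_x\|^2-\nu m^2|V_x|_m^2-\ip{B(V+\zeta)}{V}.
\]
Apply the first inequality in \eqref{sample} to $V_x$, and use \eqref{Bineq}. After decreasing $\kappa$ we obtain
\[
(\|V\|^2)'+\kappa\nu\|V_{xx}\|^2\le\big(-\kappa\nu m^2+C\nu^{-1}\|\zeta\|^2\big)\|V\|^2+C\nu^{-1}\|\zeta\|^4 .
\]
By the Galerkin method this estimate gives a global solution with $V\in L^2_{\rm loc}([0,\infty);H^2)$, so the controls are admissible. Since $\zeta$ is Gaussian, $[\|\zeta\|^4]_2\le C\theta_2^4$. Lemma~\ref{lem:gron} with $p=1$ now gives $\sup_t\EE\|V\|^2=O(m^{-4})$. Therefore
\[
\sup_{t\ge0}\EE r(t)^2\le2\sup_t\EE\|w\|^2+2\sup_t\EE\|V\|^2\le\frac{C\sigma^2}{\nu m^3}+O(m^{-4}).
\]
Increasing $m_0$ absorbs the last term, and Theorem~\ref{th:floor}(a) is proved.

\subsection{The Burgers nonlinearity with bounded mean}

Let $m_1=m_1(\nu,\sigma)$ be such that $\ell^2/\nu\le1$ and $a_\ell\ell^3/\nu\le1$ whenever $\ell\le\pi/m_1$. Use the rescaling above with $m$ replaced by
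\[
m'=\max\big\{m,\ m_1,\ \lceil(c/\nu)^{1/3}\rceil\big\},
\]
so that $c\ell^3/\nu\le\pi^3$. Write $u=u_0+a_\ell\Psi$ and test Eq.~\eqref{Bur} with the function $\Phi$ from \eqref{test}. The time derivative of $u_0$ drops out because $\int\Phi\,dX=0$, and we get
\[
\Xi(\Phi)=\iint\Psi(-\Phi_T+\Phi_{XXXX}+\eta_1\Phi_{XX})-\frac{\ell^3}\nu\iint\Big(u_0\Psi+\frac{a_\ell}2\Psi^2\Big)\Phi_X .
\]
Let $q=\EE\iint\Psi^2$, and take $t_*$ so large that $\EE u_0^2\le c^2$ from then on. The Cauchy--Schwarz inequality gives $\sqrt{2/\pi}=\EE|\Xi(\Phi)|\le C(q^{1/2}+q)$. So $q$ is bounded below by an absolute positive constant. Summing as in \eqref{window}, and using $m'^3\le C(\nu,\sigma)(m^3+c)$, proves Theorem~\ref{th:floor}(b).

\section{Conclusions}\label{sec:concl}

The two forms of the sKS equation with white noise respond differently to point actuation. With the Burgers nonlinearity, one actuator and a static linear feedback attain exactly those values of the stationary roughness and of finitely many spectral densities that satisfy \eqref{compat}. The same class of feedbacks imposes any growth exponent in $(0,1/2)$ from a flat start, to any accuracy and over any finite number of decades. In this sense the question about exponents raised in~\cite{GKPPP} has a positive answer. With the KPZ nonlinearity the least mean-square roughness is of order $\sigma^2/(\nu m^3)$ for large $m$, so a small target $r_d$ needs of the order of $r_d^{-2/3}$ point actuators.

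The one-point design has costs. It measures finitely many Fourier modes, and its gains and level may be very large. The level must grow at least like $r_d^{-2}$ as $r_d\to0$, by Theorem~\ref{th:floor}(b), and we have not determined the optimal rate. The feedback also rotates the phases of the modes rapidly, so Theorem~\ref{th:law} concerns equal-time statistics only. Finally, the gains \eqref{gains} are explicit in terms of the rates, but the small correction of the rates that makes the assignment exact comes from a fixed point theorem. Quantitative versions of these results, and their extension to colored noise, remain to be studied.

\end{document}
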